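\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cst}{\mathcal{ST}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Sharp Deformation Stability of Scaling-Translation-Equivariant Networks under Max-Pooling over Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scaling-translation-equivariant ($\cst$-equivariant) convolutional network usually ends by maximizing over its scale channels at every pixel. The stability theorem of Zhu, Qiu, Calderbank, Sapiro and Cheng controls one scale at a time, with a constant linear in the depth $L$. We prove a maximal form of that theorem, in which the supremum over scales is taken inside the spatial $L^p$ norm, $1<p\le\infty$. For $L^1$-normalized decomposed filters and bounded pooling ratios, the worst-case deformation constant has exact order
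\[
\sqrt L\,\min\{N,\sqrt H,\sqrt L\}^{1/p},
\]
where $N\le\infty$ scales are pooled and the last $H$ layers use at most $H$ basis functions in scale. Thus pooling over all scales has the sharp $L^2$ constant $L^{3/4}$ in general, while a truncated joint convolution in space and scale lowers it to $O(\sqrt L)$. Under the stronger normalization of the original theorem, the constant decays exponentially in $L$. We also show that the translation term of that theorem is missing a scale factor, and we supply it.
\end{abstract}

\section{Introduction}

An $\cst$-equivariant convolutional neural network (CNN) carries an extra scale index $\alpha$ in its feature maps, so that rescaling the input rescales the features and shifts this index. Since real changes of scale come with local distortions, one would like the equivariance to survive a small warp $u\mapsto u-\tau(u)$. Zhu et al.\ \cite{zhu} introduced the ScDCFNet, whose filters are truncated expansions in fixed bases. Their main stability result \cite[Theorem 2]{zhu} is stated as
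\begin{equation}\label{eq:old}
\big\|x^{(L)}[D_{\beta,v}D_\tau f]-T_{\beta,v}x^{(L)}[f]\big\|
\le 2^{\beta+1}\big(4L|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\big)\|f\|.
\end{equation}
The notation is recalled in Sections~\ref{sec:model} and~\ref{sec:stability}. The norm on the left integrates in space first and takes the supremum over $\alpha$ afterwards.

The classifiers in \cite{zhu}, however, use the max-pooled feature $\max_\alpha x^{(L)}(u,\alpha,\lambda)$, and the maximizing scale changes from pixel to pixel. A scale-by-scale estimate controls this feature only after a loss of $\sqrt N$ for $N$ scales, and gives nothing for a continuum of scales. Applying the Hardy--Littlewood inequality at each layer removes the dependence on $N$, but loses a constant factor per layer.

This paper determines the actual cost of the maximum. Our contributions are the following.
\begin{enumerate}
\item We bound the equivariance error with the supremum over scales inside the integral. In $L^2$ the constant is $O(L^{3/4})$, so it has smaller order than in \eqref{eq:old}, although the norm is stronger and the filters may be larger (Theorem~\ref{thm:main}).
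\item We show that joint convolution with $K_\alpha$ scale modes makes the cost of max-pooling at most $CK_\alpha^{1/(2p)}$ at every depth. Without interaction between scales, the cost can be of order $L^{1/(2p)}$. One family of examples shows that our bound is sharp in $L$, $N$ and $H$ simultaneously (Theorem~\ref{thm:lower}).
\item We show that \eqref{eq:old} fails at very fine scales (Proposition~\ref{prop:counter}). Under its own hypotheses we prove a corrected, maximal version whose constant decays like $2^{-L}$ (Theorem~\ref{thm:decay}).
\end{enumerate}

The proof reads the network backwards as a Markov chain. A martingale inequality bounds the error at each point by a single positive average of the input. A second use of the same inequality shows that this average varies slowly with the scale. A maximal inequality is then needed only once.

\section{Related Work}

\textbf{$\cst$-equivariant CNNs.} Joint convolutions in space and scale appear in \cite{worrall,sosnovik,zhu}. Max-pooling over scale channels is a standard way to pass from equivariance to invariance \cite{zhu,lindeberg}. Interaction between scales is known to increase the error caused by truncating the scale axis \cite{sosnovik,gao}. Our results identify a respect in which it helps.

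\textbf{Representation stability to input deformations.} Commutator estimates for deformations go back to Mallat \cite{mallat}. They were developed for kernel networks in \cite{bietti,roy} and for decomposed filters in \cite{dcf,rotdcf}. The results closest to ours are \cite{zhu} and its roto-scale extension by Gao, Lin and Zhu \cite{gao}. The bounds in these works grow linearly with depth, and those of \cite{zhu,gao} treat each scale separately. Our centering of the features and the layerwise commutator follow \cite{dcf,zhu}.

\textbf{Max-pooling and maximal functions.} Cahill et al.\ \cite{cahill} prove deformation stability for the maximum of a linear filter over translations. King et al.\ \cite{king} bound individual max-pooled wavelet coefficients under affine perturbations. We know of no earlier bound of the present kind for a deep network. The tools we borrow are the martingale convexity inequality of Ricard and Xu \cite{rx} and the method of rotations \cite{cz}. Controlling a maximal function through the derivative in the dilation parameter is classical, see e.g.\ \cite{bourgain}. Our division of a filter into a regular part and a small remainder is in the spirit of Nummelin's splitting \cite{nummelin}.

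\section{$\cst$-Equivariant CNN And Filter Decomposition}\label{sec:model}

\subsection{$\cst$-Equivariant CNNs}

An input is a function $f(u,\lambda)$ of $u\in\R^2$ and $\lambda\in[M_0]$. A feature map of layer $l\ge1$ is a function $y(u,\alpha,\lambda)$ with $\alpha\in\R$ and $\lambda\in[M_l]$. The group acts by
\[
D_{\beta,v}f(u,\lambda)=f(2^{-\beta}(u-v),\lambda),\qquad
T_{\beta,v}y(u,\alpha,\lambda)=y(2^{-\beta}(u-v),\alpha-\beta,\lambda).
\]
Let $D=[-1,1]^2$ and $I=[-1,1]$. At scale $\alpha$, the filters of layer $l$ have size $r_l=r_l(\alpha)=2^{j_l+\alpha}$, and an increase of $j_l$ models spatial pooling. With the filters of \cite{zhu} rescaled to $D$, the linear parts of the layers are
\begin{align*}
\cW_1f(u,\alpha,\lambda)&=\sum_{\lambda'}\int_D f(u+r_1s,\lambda')\,w^{(1)}_{\lambda',\lambda}(s)\,ds,\\
\cW_ly(u,\alpha,\lambda)&=\sum_{\lambda'}\int_I\int_D y(u+r_ls,\alpha+a,\lambda')\,w^{(l)}_{\lambda',\lambda}(s,a)\,ds\,da,\qquad l\ge2.
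\end{align*}
The network is $x^{(0)}[f]=f$ and $x^{(l)}[f]=\sigma(\cW_lx^{(l-1)}[f]+b^{(l)}(\lambda))$, with arbitrary biases. Direct substitution gives
\begin{equation}\label{eq:equi}
x^{(l)}[D_{\beta,v}f]=T_{\beta,v}x^{(l)}[f].
\end{equation}

\subsection{Separable Basis Decomposition}

Let $\psi_k$ be the orthonormal Dirichlet eigenfunctions of $D$, with eigenvalues $\pi^2/2=\mu_1<\mu_2\le\cdots$. Let $\varphi_m(a)=\sin(m\pi(a+1)/2)$. In an ScDCFNet,
\[
w^{(1)}_{\lambda',\lambda}=\sum_{k\le K}c^{(1)}_{\lambda',\lambda}(k)\psi_k(s),\qquad
w^{(l)}_{\lambda',\lambda}=\sum_{k\le K}\sum_{m\le K_l}c^{(l)}_{\lambda',\lambda}(k,m)\psi_k(s)\varphi_m(a).
\]
We let the number $K_l$ of scale modes depend on the layer. For $H\in\{1,2,\dots,\infty\}$, the network has \emph{scale bandwidth at most $H$} if
\[
K_l\le H\quad\text{for every $l\ge2$ with $l>L-H$}.
\]
Only the last $H$ layers are constrained, and $H=\infty$ imposes nothing. If $K_l=K_\alpha$ in all layers, as in \cite{zhu}, one can take $H=K_\alpha$.

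\section{Representation Stability under Max-Pooling over Scales}\label{sec:stability}

For a nonempty set $A\subset\R$ of scales, define
\[
\|f\|_p=\max_\lambda\|f(\cdot,\lambda)\|_{L^p(\R^2)},\qquad
\|y\|_{p,A}=\max_\lambda\Big\|\sup_{\alpha\in A}|y(\cdot,\alpha,\lambda)|\Big\|_{L^p(\R^2)}.
\]
Feature maps are continuous in $u$, so the supremum is measurable. Since $|\sup_Ay-\sup_A\tilde y|\le\sup_A|y-\tilde y|$, this norm controls the max-pooled features. The norms in \eqref{eq:old} use the root mean square over channels, and satisfy
\[
\|y\|\le\sup_\alpha\|y\|_{2,\{\alpha\}}\le\|y\|_{2,\R},\qquad \|f\|_2\le\sqrt{M_0}\,\|f\|.
\]
Here $M_0$ is the number of color channels.

A deformation $D_\tau$ acts on inputs and features by replacing $u$ with $\rho(u)=u-\tau(u)$. We make three assumptions.

\textbf{(A1)} The activation $\sigma$ is $1$-Lipschitz.

\textbf{(A2$'$)} For all $l$ and $\lambda$, $\sum_{\lambda'}\|w^{(l)}_{\lambda',\lambda}\|_{L^1}\le1$. For some $J\ge0$ and all $l\ge2$, $j_l-j_{l-1}\le J$.

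\textbf{(A3)} $\tau$ is $C^1$ and $|\nabla\tau|_\infty=\sup_u\|\nabla\tau(u)\|<1/5$.

The usual $2\times2$ pooling has $J=1$. Assumption (A2) of \cite{zhu} puts no restriction on the $j_l$, but it includes the condition
\[
\pi\sum_{\lambda',m}\Big(\sum_k\mu_k\,c^{(l)}_{\lambda',\lambda}(k,m)^2\Big)^{1/2}\le1,
\]
with no index $m$ when $l=1$. By the Cauchy--Schwarz inequality on $D$ and on $I$, together with $\mu_k\ge\pi^2/2$, this implies
\begin{equation}\label{eq:slack}
\sum_{\lambda'}\|w^{(l)}_{\lambda',\lambda}\|_{L^1}\le 2\cdot\sqrt2\cdot\frac{\sqrt2}{\pi}\cdot\frac1\pi=\frac4{\pi^2}<0.41 .
\end{equation}
So (A2) makes every layer a strict contraction, whereas (A2$'$) allows the signal to keep its size.

Before stating the main theorem, we note that \eqref{eq:old} needs a correction. All proofs are in the appendix.

\begin{prop}\label{prop:counter}
For every $L$ there is an ScDCFNet satisfying the assumptions of \cite[Theorem 2]{zhu} for which \eqref{eq:old} fails, even after its right side is multiplied by any constant.
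\end{prop}

The reason is that the last filter has size $2^{j_L+\alpha}$ at scale $\alpha$. The resulting factor $2^{-\alpha}$ is absent from \cite[Proposition 4]{zhu}. This does not affect the commutator bound $2^{\beta+3}L|\nabla\tau|_\infty$ of \cite[Proposition 3(c)]{zhu}, which should be compared with \eqref{eq:b} below.

\begin{thm}\label{thm:main}
Let $1<p\le\infty$. Consider an ScDCFNet of depth $L$ and scale bandwidth at most $H$, and assume (A1), (A2$'$) and (A3). For nonempty $A\subset\R$ put
\[
\Gamma=\min\{\#A,\sqrt H,\sqrt L\}.
\]
There is $C=C(p,K,J)$ such that, for all $f,\tilde f\in L^p$ and all $(\beta,v)$,
\begin{align}
\big\|x^{(L)}[f]-x^{(L)}[\tilde f]\big\|_{p,A}&\le C\,\Gamma^{1/p}\|f-\tilde f\|_p,\label{eq:a}\\
\big\|x^{(L)}[D_{\beta,v}D_\tau f]-T_{\beta,v}D_\tau x^{(L)}[f]\big\|_{p,A}&\le C\,2^{2\beta/p}\,\Gamma^{1/p}\sqrt L\,|\nabla\tau|_\infty\|f\|_p.\label{eq:b}
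\end{align}
If $\tau$ is bounded and $\alpha_0=\inf A>-\infty$, then also
\begin{equation}\label{eq:c}
\big\|x^{(L)}[D_{\beta,v}D_\tau f]-T_{\beta,v}x^{(L)}[f]\big\|_{p,A}
\le C\,2^{2\beta/p}\,\Gamma^{1/p}\Big(\sqrt L\,|\nabla\tau|_\infty+2^{\beta-\alpha_0-j_L}|\tau|_\infty\Big)\|f\|_p.
\end{equation}
\end{thm}

Take $p=2$. A single scale gives $\sqrt L$ in place of $L$ in the norm of \cite{zhu}. The choice $A=\R$ in \eqref{eq:b} gives $L^{3/4}$ for any scale filters, and $K_\alpha^{1/4}\sqrt L$ for filters with $K_\alpha$ scale modes. The constant does not depend on the widths, the biases, or the range of the pooled scales. Unlike the one in \eqref{eq:old}, it depends on the number $K$ of spatial modes, which is at most $15$ in the experiments of \cite{zhu}.

Under the original assumption (A2), no bound on the pooling ratios is needed.

\begin{thm}\label{thm:decay}
Let $1<p\le\infty$ and assume (A1), (A3) and \eqref{eq:slack}, with arbitrary $j_l$ and $K_l$. There is $C=C(p,K)$ such that the left side of \eqref{eq:b} is at most $C2^{2\beta/p}2^{-L}|\nabla\tau|_\infty\|f\|_p$, and the left side of \eqref{eq:c} is at most
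\[
C\,2^{2\beta/p}\,2^{-L}\big(|\nabla\tau|_\infty+2^{\beta-\alpha_0-j_L}|\tau|_\infty\big)\|f\|_p .
\]
\end{thm}

Finally, Theorem~\ref{thm:main} is sharp for all values of its three parameters.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L\ge1$ and $N,H\in\{1,2,\dots,\infty\}$. There exist
\begin{itemize}
\item a one-channel ReLU ScDCFNet of depth $L$ and scale bandwidth at most $H$, satisfying (A2$'$) with $K=3$ and $J=1$,
\item a set $A\subset[0,1]$ with $0\in A$ and $\#A=N$,
\item an input $f\ne0$ and a bounded nonconstant $\tau$ satisfying (A3),
\end{itemize}
such that, for every $1<p\le\infty$, the reverses of \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} hold with $C=c$, $\tilde f=0$ and $(\beta,v)=0$.
\end{thm}

\begin{rmk}
Networks without interaction between scales have filters $w(s)\delta(a)$ \cite[Remark 1]{zhu}. Theorems~\ref{thm:main} and~\ref{thm:lower} hold for them with $H=\infty$. Indeed, for $H=\infty$ the proof of Theorem~\ref{thm:main} needs no derivative of a filter in $a$, and the envelope of Lemma~\ref{lem:env} can be replaced by $C\|w\|_{L^1(D)}$. In the proof of Theorem~\ref{thm:lower} one sets all scale increments to zero. Their worst-case $L^2$ constant in \eqref{eq:b} with $A=\R$ therefore has order exactly $L^{3/4}$.
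\end{rmk}

\section{Conclusion}

The deformation stability of an $\cst$-equivariant network survives pixelwise max-pooling over all scales. The worst-case price is the factor $\min\{N,\sqrt H,\sqrt L\}^{1/p}$, which stays bounded when the last layers use truncated joint convolutions.

Two questions are left open. First, when $H<L$, our extremal networks use more than $H$ scale modes in their early layers. We do not know whether the factor $\sqrt L$ is attained when \emph{every} layer has a fixed number of scale modes. Second, as in \eqref{eq:old}, the hidden layers here carry all scales, and we have not analyzed the padding of a truncated scale axis.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}

Use one channel, ReLU, zero biases and $j_l=0$. Take the nonnegative filters $c\psi_1$ and $c\psi_1\varphi_1$, with $c>0$ small enough for (A2). For $f\ge0$ we have $x^{(L)}[f](u,\alpha)=m\,\E f(u+2^\alpha X)$, where $m>0$ and $X$ is a bounded random vector. Hence $x^{(L)}[f](\cdot,\alpha)\to mf$ in $L^2$ as $\alpha\to-\infty$.

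Let $(\beta,v)=0$ and $\tau\equiv h\ne0$, and let $f$ be the indicator of a disk of radius $|h|/4$. Then $f$ and $D_\tau f$ have disjoint supports, so the left side of \eqref{eq:old} is at least $\sqrt2\,m\|f\|$. The right side is $2|h|\|f\|$. Now let $h\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection $C$ depends only on $K$, $J$ and the Lebesgue exponents. We write $\eps=|\nabla\tau|_\infty$ and $R=2^{J+1}$.

\textbf{A positive majorant.} Fix a probability density $\phi\in C_c^\infty(\R^2)$ that is positive on $D$. Let $|\cW_l|$ be the operator with filters $|w^{(l)}|$, and set
\[
\cP_1F(u,\alpha,\lambda)=\sum_{\lambda'}\|w^{(1)}_{\lambda',\lambda}\|_{L^1}\int F(u+r_1s,\lambda')\phi(s)\,ds,\qquad
\cP=|\cW_L|\cdots|\cW_2|\,\cP_1 .
\]
All norms on the span of $\psi_1,\dots,\psi_K$ are equivalent, so
\begin{equation}\label{eq:first}
|w^{(1)}_{\lambda',\lambda}|+|\nabla w^{(1)}_{\lambda',\lambda}|\le C\|w^{(1)}_{\lambda',\lambda}\|_{L^1}\,\phi\quad\text{on }D.
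\end{equation}

\textbf{A path of deformations.} By (A3), $\rho$ is a $C^1$ diffeomorphism, and $\zeta=\rho^{-1}-\mathrm{id}$ satisfies $|\nabla\zeta|_\infty\le\eps/(1-\eps)\le1/4$. For $0\le t\le1$ put
\[
\Phi_t=\mathrm{id}+t\zeta,\qquad f_t=f\circ\Phi_t^{-1},\qquad \xi_t=\zeta\circ\Phi_t^{-1},\qquad \cD=\partial_t+\xi_t\cdot\nabla_u .
\]
Then $f_0=f$, $f_1=D_\tau f$ and $|\nabla\xi_t|_\infty\le2\eps$. If $f\in C^1$, then $\cD f_t=0$. The maps $\Phi_t$ and $\mathrm{id}-t\tau$ are bi-Lipschitz with absolute constants.

The theorem follows from two propositions.

\begin{prop}\label{prop:point}
Let $\sigma$ and $f$ be $C^1$, let $1<q\le2$, and put $\cM f=(\cP|f|^q)^{1/q}$. At every $(u,\alpha,\lambda)$,
\[
r_L|\nabla_ux^{(L)}[f]|\le C\cM f,\qquad |\cD x^{(L)}[f_t]|\le C\eps\sqrt L\,\cM f_t .
\]
\end{prop}

\begin{prop}\label{prop:max}
For $1<\gamma\le\infty$, $\|\cP F\|_{\gamma,A}\le C\,\Gamma^{1/\gamma}\|F\|_\gamma$.
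\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (A1) and \eqref{eq:first}, $|x^{(L)}[f]-x^{(L)}[\tilde f]|\le C\cP|f-\tilde f|$. Proposition~\ref{prop:max} gives \eqref{eq:a}.

For the other two bounds, we may assume $(\beta,v)=0$, by \eqref{eq:equi} and the identity $\|T_{\beta,v}y\|_{p,A}=2^{2\beta/p}\|y\|_{p,A-\beta}$.

We may also assume that $\sigma$ and $f$ are $C^1$. Mollification preserves (A1) and does not increase $\|f\|_p$. The mollified activations converge uniformly. The mollified inputs, and their compositions with $\rho$, converge in $L^1_{\rm loc}$. Hence the features converge locally uniformly in $(u,\alpha)$, and the bounds pass to the limit by Fatou's lemma.

Take $q=\min\{2,(1+p)/2\}$, so that $1<q<p$. Proposition~\ref{prop:max} with $\gamma=p/q$ gives
\begin{equation}\label{eq:M}
\|\cM f_t\|_{p,A}\le C\Gamma^{1/p}\|f_t\|_p\le C\Gamma^{1/p}\|f\|_p .
\end{equation}
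Suppressing $(\alpha,\lambda)$, we have
\begin{equation}\label{eq:ftc}
\begin{aligned}
x^{(L)}[D_\tau f](u)-x^{(L)}[f](\rho(u))&=\int_0^1\big(\cD x^{(L)}[f_t]\big)\big(\Phi_t(\rho(u))\big)\,dt,\\
x^{(L)}[f](\rho(u))-x^{(L)}[f](u)&=-\int_0^1\tau(u)\cdot\nabla_ux^{(L)}[f](u-t\tau(u))\,dt .
\end{aligned}
\end{equation}
Insert Proposition~\ref{prop:point} and take the supremum over $\alpha\in A$. Then use Minkowski's inequality, a bi-Lipschitz change of variables, and \eqref{eq:M}. The first line gives \eqref{eq:b}. The second has norm at most $C\Gamma^{1/p}2^{-\alpha_0-j_L}|\tau|_\infty\|f\|_p$. Adding the two gives \eqref{eq:c}.
\end{proof}

It remains to prove the propositions. We start with an envelope for the filters.

\begin{lemma}\label{lem:env}
For each filter $w=w^{(l)}_{\lambda',\lambda}$ with $l\ge2$, there is a Lipschitz function $\omega\ge0$ on $I$ such that $\int_I\omega\le C(K)\|w\|_{L^1}$ and, almost everywhere on $D\times I$,
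\[
|w|+|\nabla_sw|\le\omega(a),\qquad|\partial_aw|\le K_l\,\omega(a),\qquad|\omega'(a)|\le2K_l\,\omega(a).
\]
\end{lemma}

\begin{proof}
Let $n=K_l$. In the variable $a$, the filter is a trigonometric polynomial of period $4$ and degree at most $n$, odd about $-1$. It is reproduced by convolution with the de la Vall\'ee Poussin kernel $V_n$ of that period. This kernel is twice the Fej\'er kernel of order $2n$ minus that of order $n$. The explicit formula for the Fej\'er kernel gives
\[
|V_n(x)|+n^{-1}|V_n'(x)|\le Cn\big(1+n\operatorname{dist}(x,4\mathbb Z)\big)^{-2}.
\]
For $a,b\in I$, the reflected point $-2-b$ is at least as far from $a$ modulo $4$ as $b$ is. By equivalence of norms in the variable $s$, the first two pointwise bounds therefore hold for
\[
\omega(a)=C(K)\int_I\frac{n}{(1+n|a-b|)^2}\,\|w(\cdot,b)\|_{L^1(D)}\,db .
\]
Differentiating and integrating this formula gives the other two claims.
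\end{proof}

\textbf{The backward chain.} Fix an output point $z=(u,\alpha,\lambda)$ and put $Z_L=z$. Given $Z_l=(u_l,\alpha_l,\lambda_l)$ with $l\ge2$, draw $(s,a,\lambda')$ from the sub-probability density $|w^{(l)}_{\lambda',\lambda_l}(s,a)|$ and set
\[
Z_{l-1}=(u_l+r_l(\alpha_l)s,\ \alpha_l+a,\ \lambda'),\qquad \varsigma_l=\sgn w^{(l)}_{\lambda',\lambda_l}(s,a).
\]
With the remaining probability the chain moves to an absorbing state, at which all functions are zero. Thus
\[
\cW_ly(Z_l)=\E[\varsigma_l\,y(Z_{l-1})\mid Z_l].
\]
For a function $y$ on layer $l$, write $[y]_l=(\E|y(Z_l)|^q)^{1/q}$. In particular $[y]_L=|y(z)|$. Until absorption the chain stays in a compact set, so $[y]_l$ is finite for continuous $y$.

The next lemma is the main estimate.

\begin{lemma}\label{lem:energy}
Let $1<q\le2$. Let $y_1$ be $C^1$ in $(u,\alpha)$, and let $y_l=\sigma_{l,\lambda}(\cW_ly_{l-1})$ for $l\ge2$, where $\sigma_{l,\lambda}\in C^1$, $\sigma_{l,\lambda}(0)=0$ and $|\sigma_{l,\lambda}'|\le1$. Define
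\[
\Delta_l=\varsigma_ly_{l-1}(Z_{l-1})-\cW_ly_{l-1}(Z_l),\quad
d_l=(\E|\Delta_l|^q)^{1/q},\quad e_l=[r_l\nabla_uy_l]_l,\quad g_l=[\partial_\alpha y_l]_l .
\]
Then
\begin{equation}\label{eq:energy}
\sum_{l=2}^Ld_l^2+\sum_{l=1}^Le_l^2\le C\big([y_1]_1^2+e_1^2\big),
\end{equation}
and, for $l\ge2$,
\begin{align}
g_l&\le g_{l-1}+Re_{l-1},\label{eq:g1}\\
g_l&\le\tfrac12g_{l-1}+CK_ld_l+Re_{l-1}.\label{eq:g2}
\end{align}
The same holds when every filter $w$ is replaced by $|w|$.
\end{lemma}

\begin{proof}
By \cite[Theorem 1]{rx}, for $1<q\le2$, every random variable $X\in L^q$ and every $\sigma$-field $\cG$ satisfy
\[
\|X\|_q^2\ge\|\E[X|\cG]\|_q^2+(q-1)\|X-\E[X|\cG]\|_q^2 .
\]
Apply this to $X=\varsigma_ly_{l-1}(Z_{l-1})$, conditioning on $Z_l$. Since $|y_l|\le|\cW_ly_{l-1}|$, we get $[y_{l-1}]_{l-1}^2\ge[y_l]_l^2+(q-1)d_l^2$. Summing over $l$,
\begin{equation}\label{eq:d}
\sum_{l=2}^Ld_l^2\le(q-1)^{-1}[y_1]_1^2 .
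\end{equation}

Next condition on $Z_l=(u,\alpha,\lambda)$. Abbreviate $\sum_{\lambda'}\int_I\int_D$ by $\int$, write $w=w^{(l)}_{\lambda',\lambda}$, and put
\begin{equation}\label{eq:Y}
Y(s,a,\lambda')=y_{l-1}(u+r_ls,\alpha+a,\lambda').
\end{equation}
Differentiation under the integral gives
\begin{equation}\label{eq:der}
r_l\nabla_u\cW_ly_{l-1}=\int w\,\nabla_sY,\qquad
\partial_\alpha\cW_ly_{l-1}=\int w\,\big(\partial_aY+(\ln2)\,s\cdot\nabla_sY\big).
\end{equation}
Since $r_l(\alpha)\le R\,r_{l-1}(\alpha+a)$, we also have
\begin{equation}\label{eq:ratio}
|\nabla_sY|\le R\,|r_{l-1}\nabla_uy_{l-1}|(Z_{l-1}).
\end{equation}

We integrate by parts only away from the zeros of $w$. Let $\omega$ be the envelope from Lemma~\ref{lem:env}, let $0<\eta\le1$, and put
\[
h=(|w|-\eta\omega)_+,\qquad w=h\sgn w+w^\flat,\qquad|w^\flat|=\min\{|w|,\eta\omega\}.
\]
The functions $h$ and $h\sgn w$ are the sum and the difference of $(\pm w-\eta\omega)_+$. They are therefore Lipschitz and vanish on the boundary of $D\times I$. For $\partial=\nabla_s$ or $\partial=\partial_a$, we have $\partial(h\sgn w)=(\sgn w)\,\partial h$ almost everywhere, and $\int\partial h=0$. Consequently
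\begin{equation}\label{eq:ibp}
\int w\,\partial Y=-\int\big(Y\sgn w-\cW_ly_{l-1}(Z_l)\big)\,\partial h+\int w^\flat\,\partial Y .
\end{equation}
The expression in parentheses is $\Delta_l$. Almost everywhere, $\partial h$ vanishes outside $\{|w|>\eta\omega\}$. Lemma~\ref{lem:env} thus gives
\[
|\nabla_sh|\le|w|/\eta,\qquad|\partial_ah|\le3K_l|w|/\eta .
\]
Moreover $\int|w^\flat|\le C\eta$. Fix $\eta=\eta(q,K,J)$ so that $(\int|w^\flat|)^{1-1/q}\le1/(2R)$. Applying H\"older's inequality to the last term of \eqref{eq:ibp}, we obtain
\begin{align}
\Big|\int w\,\nabla_sY\Big|&\le C\,\E\big[|\Delta_l|\mid Z_l\big]+\frac1{2R}\Big(\int|w||\nabla_sY|^q\Big)^{1/q},\label{eq:s}\\
\Big|\int w\,\partial_aY\Big|&\le CK_l\,\E\big[|\Delta_l|\mid Z_l\big]+\frac1{2R}\Big(\int|w||\partial_aY|^q\Big)^{1/q}.\label{eq:al}
\end{align}

Now take $L^q$ norms over $Z_l$, using $|\sigma'_{l,\lambda}|\le1$. From \eqref{eq:der}, \eqref{eq:ratio} and \eqref{eq:s},
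\[
e_l\le Cd_l+\tfrac12e_{l-1}.
\]
Hence $\|e\|_{\ell^2}\le2e_1+C\|d\|_{\ell^2}$, which together with \eqref{eq:d} proves \eqref{eq:energy}.

Finally consider $\partial_\alpha$ in \eqref{eq:der}. Since $(\ln2)|s|\le1$ on $D$, the term with $\nabla_sY$ contributes at most $Re_{l-1}$. The term with $\partial_aY$ contributes at most $g_{l-1}$ by Jensen's inequality, and at most $CK_ld_l+\frac12g_{l-1}$ by \eqref{eq:al}. This proves \eqref{eq:g1} and \eqref{eq:g2}.

The filter $|w|$ is Lipschitz, vanishes on the boundary, and has the same mass and envelope as $w$. The proof therefore applies to it as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
By induction, $x^{(l)}[0]$ and $b_{l,\lambda}=\cW_lx^{(l-1)}[0]+b^{(l)}(\lambda)$ do not depend on $(u,\alpha)$. The centered features $y_l=x^{(l)}[f_t]-x^{(l)}[0]$ are $C^1$ in $(t,u,\alpha)$ and satisfy
\[
y_0=f_t,\qquad y_l=\sigma_{l,\lambda}(\cW_ly_{l-1}),\qquad\sigma_{l,\lambda}=\sigma(\cdot+b_{l,\lambda})-\sigma(b_{l,\lambda}).
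\]
With $Y$ as in \eqref{eq:Y}, and with no scale variable in $Y$ when $l=1$,
\begin{equation}\label{eq:comm}
\cD\cW_ly_{l-1}=\cW_l\cD y_{l-1}+\int w\,\Xi\cdot\nabla_sY,\qquad
\Xi(s)=\frac{\xi_t(u)-\xi_t(u+r_ls)}{r_l}.
\end{equation}
On $D$ we have $|\Xi|+|\nabla_s\Xi|\le C\eps$.

For $l=1$, integrate by parts in $s$, both in \eqref{eq:comm} and in the first formula of \eqref{eq:der}. Since $\cD f_t=0$, \eqref{eq:first} gives
\begin{equation}\label{eq:start}
|y_1|+r_1|\nabla_uy_1|\le C\cP_1|f_t|,\qquad|\cD y_1|\le C\eps\,\cP_1|f_t| .
\end{equation}
By Jensen's inequality, $[\cP_1|f_t|]_1\le\cM f_t(z)$. So \eqref{eq:energy} yields $\sum_le_l^2\le C\cM f_t(z)^2$. The term $l=L$ at $t=0$ is the first assertion.

For $l\ge2$, \eqref{eq:comm} and \eqref{eq:ratio} give
\[
\E|\cD y_l(Z_l)|\le\E|\cD y_{l-1}(Z_{l-1})|+C\eps\,e_{l-1}.
\]
Summing over $l$ and using \eqref{eq:start} and the Cauchy--Schwarz inequality,
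\[
|\cD y_L(z)|\le C\eps\,\cM f_t(z)+C\eps\sum_{l<L}e_l\le C\eps\sqrt L\,\cM f_t(z).\qedhere
\]
\end{proof}

For Proposition~\ref{prop:max} we use the following form of the method of rotations.

\begin{lemma}\label{lem:rot}
Let $\cQ F(u,\alpha)=\sum_{\lambda'}\int F(u+2^\alpha x,\lambda')\kappa_{\lambda'}(x)\,dx$, where $0\le\kappa_{\lambda'}\in C_c^1(\R^2)$. Suppose that $|\cQ F|\le m$ and $|\partial_\alpha\cQ F|\le V$ whenever $|F|\le1$. Then, for $1<\gamma\le\infty$,
\[
\Big\|\sup_{\alpha\in\R}|\cQ F(\cdot,\alpha)|\Big\|_{L^\gamma}\le C(\gamma)\,m^{1-1/\gamma}(m+V)^{1/\gamma}\|F\|_\gamma .
\]
\end{lemma}

\begin{proof}
The case $\gamma=\infty$ is immediate. We have $\partial_\alpha\cQ F(0,0)=-(\ln2)\sum_{\lambda'}\int F\dv(x\kappa_{\lambda'})$. By duality, the hypotheses imply
\[
\sum_{\lambda'}\int\kappa_{\lambda'}\le m,\qquad\sum_{\lambda'}\int|\kappa_{\lambda'}+x\cdot\nabla\kappa_{\lambda'}|\le m+\frac V{\ln2}.
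\]
Fix $\lambda'$ and a unit vector $\theta$, and put
\[
k(\varrho)=\varrho\,\kappa_{\lambda'}(\varrho\theta),\qquad
m_{\lambda',\theta}=\int_0^\infty k\,d\varrho,\qquad V_{\lambda',\theta}=\int_0^\infty\varrho\,|k'|\,d\varrho .
\]
Consider the sublinear operator $SF(u)=\sup_{t>0}\int_0^\infty|F(u+t\varrho\theta)|k(\varrho)\,d\varrho$. Its $L^\infty$ norm is at most $m_{\lambda',\theta}$. Since $k(\varrho)\le\int_\varrho^\infty|k'|$,
\[
SF(u)\le V_{\lambda',\theta}\,\sup_{T>0}\frac1T\int_0^T|F(u+\varrho\theta)|\,d\varrho .
\]
By the Hardy--Littlewood theorem on each line parallel to $\theta$, $S$ is of weak type $(1,1)$ with constant $CV_{\lambda',\theta}$. Marcinkiewicz interpolation bounds its $L^\gamma$ norm by $C(\gamma)m_{\lambda',\theta}^{1-1/\gamma}V_{\lambda',\theta}^{1/\gamma}$.

In polar coordinates, $\int m_{\lambda',\theta}\,d\theta=\int\kappa_{\lambda'}$ and $\int V_{\lambda',\theta}\,d\theta=\int|\kappa_{\lambda'}+x\cdot\nabla\kappa_{\lambda'}|$. The lemma follows from Minkowski's and H\"older's inequalities in $(\lambda',\theta)$.
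\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Fix the output channel. In the backward chain, the law of
\[
\big(2^{-\alpha}(u_1-u),\ \alpha_1-\alpha,\ \lambda_1\big)
\]
has compact support and does not depend on $(u,\alpha)$. Hence $\cP$ has the form in Lemma~\ref{lem:rot}, with $m=1$ and with kernels that are mixtures of translates and dilates of $\phi$.

Each single scale is a contraction on $L^\gamma$. For finite $A$, bounding the supremum by the $\ell^\gamma(A)$ norm gives the constant $(\#A)^{1/\gamma}$. By Lemma~\ref{lem:rot}, it remains to show that
\begin{equation}\label{eq:goal}
|\partial_\alpha\cP F|\le C\min\{\sqrt H,\sqrt L\}\qquad\text{whenever }|F|\le1 .
\end{equation}

Apply Lemma~\ref{lem:energy} with $q=2$ to $y_1=\cP_1F$ and $y_l=|\cW_l|y_{l-1}$. Then $|y_l|\le1$, and $e_1+g_1\le C$ because $\phi$ is smooth. So $\sum d_l^2+\sum e_l^2\le C$. The left side of \eqref{eq:goal} at $z$ is $g_L$, and \eqref{eq:g1} gives
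\[
g_L\le g_1+R\sum_{l<L}e_l\le C\sqrt L .
\]
Now suppose $H<L$, and put $l_0=L-H+1\ge2$. Then $K_l\le H$ for $l\ge l_0$. Integration by parts in \eqref{eq:der} and Lemma~\ref{lem:env} give
\[
|\partial_\alpha y_{l_0}|\le\int\Big(\big|\partial_a|w|\big|+\big|\dv_s(s|w|)\big|\Big)\le CH .
\]
Taking $\ell^2$ norms in \eqref{eq:g2} over $l_0<l\le L$, we conclude that $\sum_{l=l_0}^Lg_l^2\le CH^2$. This sum has $H$ terms, so $g_{l_1}\le C\sqrt H$ for some $l_1\in[l_0,L]$. Fewer than $H$ layers lie above $l_1$, and \eqref{eq:g1} gives
\[
g_L\le g_{l_1}+R\sum_{l_1\le l<L}e_l\le C\sqrt H .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decay}}

Here $C=C(p,K)$. We make the same reductions and use the same centered features as above. Lemmas~\ref{lem:env} and~\ref{lem:rot}, and formulas \eqref{eq:der}, \eqref{eq:comm} and \eqref{eq:start}, do not involve $J$.

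Let $\vartheta=0.45$. For $l\ge2$, let $\bar\cW_l$ have the filters $\bar w=|w|+\delta\,\omega(a)\phi(s)$ on $\R^2\times I$. By \eqref{eq:slack}, we can fix $\delta=\delta(K)>0$ so that $\int\bar w\le\vartheta$. Then
\[
|w|+|\nabla_sw|\le C\bar w,\qquad\int|\dv_s(s\bar w)|\le C .
\]
Integration by parts in $s$ in \eqref{eq:der} and \eqref{eq:comm} gives
\[
|y_l|\le\bar\cW_l|y_{l-1}|,\qquad r_l|\nabla_uy_l|\le C\bar\cW_l|y_{l-1}|,\qquad
|\cD y_l|\le\bar\cW_l\big(|\cD y_{l-1}|+C\eps|y_{l-1}|\big).
\]
Put $\bar\cP=\bar\cW_L\cdots\bar\cW_2\cP_1$. Starting from \eqref{eq:start}, induction yields
\[
r_L|\nabla_uy_L|\le C\bar\cP|f_t|,\qquad|\cD y_L|\le CL\eps\,\bar\cP|f_t| .
\]
For $|F|\le1$, the functions $\bar y_l=\bar\cW_l\cdots\bar\cW_2\cP_1F$ satisfy $|\bar y_l|\le\vartheta^l$. By \eqref{eq:der} and integration by parts in $s$,
\[
\sup|\partial_\alpha\bar y_l|\le\vartheta\sup|\partial_\alpha\bar y_{l-1}|+C\vartheta^{l-1}.
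\]
Hence Lemma~\ref{lem:rot} applies to $\bar\cP$ with $m=\vartheta^L$ and $V=CL\vartheta^L$, and gives $\|\bar\cP F\|_{p,\R}\le CL\vartheta^L\|F\|_p$. Insert these bounds in \eqref{eq:ftc}, and use $L^2\vartheta^L\le C2^{-L}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All constants here are absolute. Put $n=\min\{H,L\}$. We build a network that reads its input at a horizontal distance of order $L$, in a window of length about $L/\sqrt n$ and height about $\sqrt L$. About $\sqrt n$ different scales then see the same object from disjoint sets of pixels. A shear of size $\eps$ moves the object vertically by about $\eps L$.

\textbf{The network.} Use zero biases and $j_l=\max\{0,\ l-L+\lfloor\frac12\log_2L\rfloor\}$. Then
\[
j_l-j_{l-1}\le1,\qquad2^{j_L}\ge\sqrt L/2,\qquad L\le\sum_l2^{j_l}\le\sum_l4^{j_l}\le3L .
\]
The spatial filter in every layer is the probability density
\[
w_*(s)=\frac\pi4\cos\frac{\pi s_1}2\Big(1+\sin\frac{\pi s_1}2\Big)\cdot\frac\pi4\cos\frac{\pi s_2}2 .
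\]
It lies in the span of $\psi_1,\psi_2,\psi_3$. Its coordinates are independent. The first has mean $1/4$, and the second is symmetric and log-concave.

For $k\ge1$ put $m=\lceil k/4\rceil$. Let $\nu_k$ be the even probability density on $I$ proportional to
\[
\cos\frac{\pi a}2\,\Big(\frac{\sin(m\pi a/2)}{\sin(\pi a/2)}\Big)^4 .
\]
This function is a combination of $\cos(i\pi a/2)=\pm\varphi_i(a)$ with odd $i\le4m-3\le k$. It is at most $\min\{m^4,a^{-4}\}$, and its integral is at least $cm^3$. So $\nu_k$ has variance at most $C/k^2$.

Take $w^{(1)}=w_*$. For $l\ge2$, take $w^{(l)}=w_*\nu_n$ if $l>L-n$, and $w^{(l)}=w_*\nu_L$ otherwise. This network satisfies (A2$'$) and has scale bandwidth at most $H$. On nonnegative inputs it is linear:
\[
x^{(L)}[f](u,\alpha)=\E f(u+2^\alpha X),\qquad X=\sum_{l=1}^L2^{j_l+S_l}U_l,\qquad S_l=a_{l+1}+\dots+a_L .
\]
Here all $U_l$ and $a_l$ are independent, $U_l$ has density $w_*$, and $a_l$ has the scale density of layer $l$.

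\textbf{Concentration.} The $a_l$ are centered and bounded by $1$, and their variances sum to at most $C/n$. Hence $\E2^{S_l}\ge1$ and $\E4^{S_l}\le e^{C/n}$, so $\E(2^{S_l}-1)^2\le C/n$. Put $\ell=\frac14\sum_l2^{j_l}\in[L/4,3L/4]$. Then
\[
X_1-\ell=\sum_l2^{j_l+S_l}\big(U_{l,1}-\tfrac14\big)+\tfrac14\sum_l2^{j_l}(2^{S_l}-1).
\]
The first sum has orthogonal terms, and its $L^2$ norm is at most $C\sqrt L$. The second has $L^2$ norm at most $C\ell/\sqrt n$. Therefore
\[
\E X_1\ge\ell,\qquad\E(X_1-\ell)^2\le C\ell^2/n .
\]
Let $\cG$ be generated by all $a_l$ and $U_{l,1}$, and put $\Sigma^2=\E[X_2^2|\cG]$. Then $\E\Sigma^2\le CL$.

By the Paley--Zygmund inequality, $\PP(X_1\ge\ell/2)\ge c$. By Markov's inequality, for a large absolute $B$ and $d=B\sqrt L$, the event
\[
\{X_1\ge\ell/2,\ \ |X_1-\ell|\le B\ell/\sqrt n,\ \ 2\Sigma\le d\}
\]
still has probability at least $c/2$. Divide the permitted range of $X_1$ into a bounded number of intervals of length at most $\ell/(20\sqrt n)$, and choose the most likely one. We obtain $\ell_*\in[\ell/2,(B+1)\ell]$ such that, with $b=\ell_*/(10\sqrt n)$, the event
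\[
G=\{|X_1-\ell_*|\le b,\ 2\Sigma\le d\}\in\cG
\]
has probability bounded below by an absolute constant.

\textbf{The input, scales and deformation.} Let $f$ be the indicator of $[-3b,3b]\times[-5d,5d]$. Put $N_0=\min\{N,\lfloor\sqrt n\rfloor\}$ and $t_i=1+i/\sqrt n\in[1,2)$ for $0\le i<N_0$. Let $A\subset[0,1]$ be any set of cardinality $N$ that contains all $\log_2t_i$. Then $N_0\ge\Gamma/2$.

The intervals $I_i=[-t_i\ell_*-b,-t_i\ell_*+b]$ have centers $10b$ apart, so they are disjoint. They lie in $(-\infty,-0.9\ell_*]$. For $u_1\in I_i$, we have $|u_1+t_iX_1|\le3b$ on $G$.

Choose a smooth $\chi$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,-0.9\ell_*]$ and to $\ell_*/2$ on $[-0.3\ell_*,\infty)$. Let $\tau(u)=(0,\eps\chi(u_1))$, where $0<\eps<1/5$ is so small that $\delta=\eps\ell_*/2\le d$. Then
\begin{equation}\label{eq:size}
\sqrt L\,|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\le C\eps\sqrt L .
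\end{equation}
Since $3b\le0.3\ell_*$, we have $D_\tau f(u)=f(u_1,u_2-\delta)$. Also $\tau=0$ on $I_i\times\R$, so the errors in \eqref{eq:b} and \eqref{eq:c} coincide there.

\textbf{The error.} Put $\Psi_i(y)=\PP(|y+t_iX_2|\le5d\mid\cG)$. Convolution preserves symmetry and log-concavity, so $\Psi_i$ is even and log-concave. In particular it is nondecreasing on $(-\infty,0]$. On $G$, Chebyshev's inequality gives
\[
\Psi_i\ge\tfrac{15}{16}\ \text{ on }[-d,d],\qquad\Psi_i\le\tfrac1{16}\ \text{ on }(-\infty,-9d].
\]
At the scale $\log_2t_i$,
\[
\big(x^{(L)}[f]-x^{(L)}[D_\tau f]\big)(u)=\E\Big[\mathbf 1_{\{|u_1+t_iX_1|\le3b\}}\big(\Psi_i(u_2)-\Psi_i(u_2-\delta)\big)\Big].
\]
For $u_2\le0$ the integrand is nonnegative. On $G$,
\[
\int_{-9d}^0\big(\Psi_i(u_2)-\Psi_i(u_2-\delta)\big)\,du_2=\int_{-\delta}^0\Psi_i-\int_{-9d-\delta}^{-9d}\Psi_i\ge\tfrac78\delta .
\]
Hence, on each rectangle $I_i\times[-9d,0]$, the supremum over $A$ of the error has average at least $c\delta/d\ge c\eps\sqrt L$. These rectangles are disjoint and have total area $18bdN_0$, while $\|f\|_p=(60bd)^{1/p}$. By H\"older's inequality, the left sides of \eqref{eq:b} and \eqref{eq:c} are at least
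\[
c\,\eps\sqrt L\,\Gamma^{1/p}\|f\|_p .
\]
Together with \eqref{eq:size}, this reverses both inequalities.

Finally, $x^{(L)}[f](u,\log_2t_i)\ge\frac{15}{16}\PP(G)$ on $I_i\times[-d,d]$, and $x^{(L)}[0]=0$. The same area count reverses \eqref{eq:a}.\qed

\end{document}
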